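# An exact likelihood for weighted treatment effects in stepped-wedge trials under arbitrary Bayesian working models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-robust standardization allows a Bayesian outcome model to improve precision in a stepped-wedge cluster-randomized trial without defining the estimand. Its intervals are justified asymptotically, under restrictions on the posterior. We show that, for bounded outcomes and weights, exact inference needs no such restriction. By exchanging a small number of clusters between the analysis sample and a reserve, we construct a conditional likelihood for an overall or subgroup-specific weighted average treatment effect. It is a one-parameter exponential family with no nuisance parameters. This holds in finite samples, for every prior and working likelihood, under arbitrary effect heterogeneity and informative cluster-period sizes. To first order, the average inverse information of this likelihood is at most the mean squared error of the leave-one-cluster-out estimator, even if the posterior does not contract. We also prove a Bernstein–von Mises theorem, which covers every convergent cross-fitted working model and a class of non-contracting models.

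**Keywords:** Bayesian causal inference; conditional likelihood; finite-sample coverage; informative cluster-period sizes; stepped-wedge designs; subgroup analysis.

## 1. Introduction

### 1.1 Background

In a stepped-wedge cluster-randomized trial (SW-CRT), the period in which each cluster adopts an intervention is randomized. When cluster-period sizes are informative, a mixed-model coefficient need not equal the average effect of interest. Fang et al. (2026) address this by model-robust standardization, in which the outcome regression serves only as a working model.

Liu et al. (2026) give a Bayesian version, define subgroup estimands, and use mixed-effects Bayesian additive regression trees (BART) as a working model. Following Antonelli et al. (2022) and Liu et al. (2025), they calibrate intervals by adding a bootstrap variance to a posterior variance. Their root-$I$ consistency theorem assumes a Donsker condition. Their variance theorem assumes a correctly specified parametric model.

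A basic question therefore remains. Can an arbitrary working model be trained and evaluated on essentially the whole trial, with guaranteed coverage and no loss of precision?

Existing results provide parts of an answer.

- **Asymptotic methods.** Corrected posteriors need conditions on the nuisance posterior (Yiu et al., 2025; Sert et al., 2025). Frequentist results without sample splitting need stability or entropy bounds (Chen et al., 2022; Qiu, 2025).
- **Finite-sample methods.** A bounded mean admits conservative intervals with asymptotically optimal width (Romano and Wolf, 2000; Vlassis and Thomas, 2026; Ming et al., 2026). Martingale methods allow each score to be fitted on earlier observations (Waudby-Smith et al., 2024; Ramdas and Martinez-Taboada, 2026). These are the closest results to ours. They train on a separate sample or on predecessors, which loses precision when the fit is still improving at the full sample size.
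- **Likelihood methods.** The full likelihood contains an infinite-dimensional nuisance parameter, and the known assignment probabilities factor out of it (Robins and Ritov, 1997). Empirical likelihoods remove the nuisance parameter, but their frequentist calibration is asymptotic (Lazar, 2003; Schennach, 2005).

### 1.2 Objectives and contributions

We answer the question by constructing an exact conditional likelihood for the estimand. First, we show that this likelihood depends on the data distribution only through the estimand, and so yields intervals with exact coverage (Theorem 1). Second, we prove a finite-sample inequality showing that it retains the precision of leave-one-cluster-out standardization (Theorem 2). Neither theorem requires correct specification, contraction, stability or a complexity bound. Third, we give conditions under which the exact interval, the credible interval and the Wald interval agree to first order (Theorem 3). To our knowledge, no earlier likelihood has the properties in Theorems 1 and 2.

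The construction borrows several ideas. Besag and Clifford (1989) place the data at a random position of a Markov path, and Neal (1994) weights the positions in a window. Adding one size-biased unit to a sample is the scheme of Midzuno (1951). The duality between insertion and deletion underlies birth–death samplers (Geyer and Møller, 1994). The new observation is that model robustness gives every insertion of a given type the same normalizing constant, whatever the current fit. The ratio of the two constants determines the estimand.

Section 2 sets out the estimands and scores. Section 3 presents the construction and results, Section 4 gives two examples, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Estimands and leave-one-cluster-out standardization

### 2.1 Notation and setup

There are $I$ clusters and $J$ periods. A cluster record $O$ consists of baseline data $G$, an adoption period $A$, and outcomes. The baseline data include all cluster-period sizes. Write $Z_j=\mathbb I(j\ge A)$. Sums over periods run over the roll-out periods $j=2,\dots,J-1$.

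Let $\omega_j\ge0$ be a known function of $G$, let $\overline Y_j$ be the corresponding weighted cluster-period mean outcome, and put $\omega=\sum_j\omega_j$. With potential outcomes defined as in Liu et al. (2026), the estimand is

$$
\Delta=\frac{\mathbb E\sum_j\omega_j\{\overline Y_j(1)-\overline Y_j(0)\}}{\bar\omega},\qquad \bar\omega=\mathbb E\,\omega .
$$

This includes their horizontal-individual, horizontal-cluster and vertical-cluster effects on the difference scale. It also includes the subgroup versions, with zero weight for empty subgroup cells.

**Assumption 1.** The records $O_1,\dots,O_I$ are independent with common law $P$. The adoption period is independent of the baseline data and potential outcomes, and $e_j=P(Z_j=1)\in(0,1)$ is known. Outcomes lie in $[0,1]$, $\bar\omega>0$, and $\omega\le\omega_{\max}$ for a known constant.

Any known outcome range can be rescaled to $[0,1]$. Some restriction on tails is necessary for nontrivial finite-sample inference (Bahadur and Savage, 1956).

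### 2.2 Working models and scores

A *working model* is any measurable rule that maps an unordered training sample $D$ and baseline data $G$ to predictions $m_j(z)\in[0,1]$. The main example is a posterior mean, clipped to $[0,1]$, under any prior and likelihood. Tuning is part of the rule. Monte Carlo fits are allowed, with a seed fixed independently of the data.

For a record $o$, define

$$
\varphi(o;D)=\sum_j\omega_j\left[m_j(1)-m_j(0)+\frac{Z_j-e_j}{e_j(1-e_j)}\{\overline Y_j-m_j(Z_j)\}\right].
$$

Let $M=2/\min_j\min(e_j,1-e_j)$, so that $M\ge4$. The bracket is bounded in absolute value by $1/e_j$ when $Z_j=1$, and by $1/(1-e_j)$ otherwise. By randomization, its terms involving $m_j$ have total mean zero given $G$. Hence, for every $D$,

$$
|\varphi(o;D)|\le \tfrac12M\omega(o),\qquad \int\varphi(o;D)\,P(do)=\bar\omega\Delta. \tag{1}
$$

Write $D+o$ and $D-o$ for adding and removing one record. For a sample $B$ of $n+1$ clusters, the leave-one-cluster-out estimator (compare Wu and Gagnon-Bartsch, 2018) is

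$$
\widehat\Delta(B)=\frac{\sum_{o\in B}\varphi(o;B-o)}{\sum_{o\in B}\omega(o)},
$$

with $0/0=0$. Cross-fitting is a special case. Add an independent uniform fold label to $G$, and let the prediction for $o$ use only training clusters with other labels.

## 3. Exact inference for weighted estimands

### 3.1 Construction

Fix integers $n<I$ and $k\ge1$ in advance. The first $n$ clusters form the analysis sample, and the rest form the reserve. For large $I$, one may take $k=\lceil I^{2/3}\rceil$ and $I-n=\lceil I^{3/4}\rceil$. Define

$$
g_\pm(o;D)=M\omega(o)\pm\varphi(o;D),\qquad \theta(x)=\log\frac{M+x}{M-x}.
$$

We use two operations.

- A **$\pm$ search** from $D$ reads unused reserve clusters one at a time. It accepts $o$ with probability $g_\pm(o;D)/(\tfrac32M\omega_{\max})$ and stops at the first acceptance.
- A **$\pm$ deletion** from $B$ removes one record $o$, chosen with probability proportional to $g_\pm(o;B-o)$.

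Every move begins with one $+$ search and one $-$ search. A *right move* inserts the result of the $+$ search and then makes a $-$ deletion. A *left move* inserts the result of the $-$ search and then makes a $+$ deletion. The other search result is discarded. Running both searches makes the use of the reserve independent of the direction.

Draw a starting position $S\in\{0,\dots,k\}$, independently of the data, with probabilities

$$
\rho_l=\frac2{k+2}\sin^2\frac{\pi(l+1)}{k+2}.
$$

Set $D_S=\{O_1,\dots,O_n\}$. Starting from $D_S$, generate $D_{S+1},\dots,D_k$ by right moves. Starting again from $D_S$, generate $D_{S-1},\dots,D_0$ by left moves.

Let $B_l$ be the intermediate sample of $n+1$ clusters between $D_{l-1}$ and $D_l$, and put $\widehat\Delta_l=\widehat\Delta(B_l)$. For $\tau\in[-1,1]$, define

$$
p_l(\tau)=\frac{\rho_l\exp\{l\theta(\tau)-\sum_{i=1}^l\theta(\widehat\Delta_i)\}}{\sum_{r=0}^k\rho_r\exp\{r\theta(\tau)-\sum_{i=1}^r\theta(\widehat\Delta_i)\}},\qquad L(\tau)=p_S(\tau). \tag{2}
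$$

With an independent $\xi\sim\mathrm{Uniform}(0,1)$, put

$$
U(\tau)=\sum_{l>S}p_l(\tau)+\xi p_S(\tau),\qquad C_\alpha=\{\tau\in[-1,1]:\alpha/2\le U(\tau)\le1-\alpha/2\}.
$$

We say that the construction *completes* if it does not run out of reserve clusters. Otherwise we report a constant likelihood and $C_\alpha=[-1,1]$.

Right moves tend to raise the estimate, and left moves tend to lower it. The unmodified sample should therefore lie near the position where the estimates cross $\Delta$. Equation (2) turns out to be the exact law of that sample's position.

### 3.2 Exact calibration

**Theorem 1.** *Under Assumption 1, the following hold for every working model and all $I,n,k$.*

*(a) Conditionally on completion,*

$$
\Pr(S=l\mid\widehat\Delta_1,\dots,\widehat\Delta_k)=p_l(\Delta),\qquad l=0,\dots,k.
$$

*(b) The set $C_\alpha$ is an interval, possibly empty. Its coverage is exactly $1-\alpha$ conditionally on completion, and at least $1-\alpha$ unconditionally.*

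*(c) If $I-n\ge12k\omega_{\max}/\bar\omega$, the probability of not completing is at most $\exp\{-(I-n)\bar\omega/(24\omega_{\max})\}$.*

Thus $L$ is a conditional likelihood, in the same sense as the noncentral hypergeometric likelihood for an odds ratio. Secular trends, within-cluster dependence, the size distribution and the error of the working model all cancel. A Bayesian analysis can combine $L$ with a prior on $\Delta$ alone.

### 3.3 Precision without assumptions on the working model

Exactness alone is easy to achieve by discarding information, so we next bound what is lost. Let

$$
\mathcal I=\theta'(\Delta)^2\operatorname{Var}(S\mid\widehat\Delta_1,\dots,\widehat\Delta_k)
$$

be the Fisher information for $\Delta$ in (2). For $B=\{O_1,\dots,O_{n+1}\}$, write $\widehat\Delta=\widehat\Delta(B)$ and let $\omega_B$ be the average of $\omega$ over $B$. Define

$$
V_n=\mathbb E\left[\frac{\omega_B}{\bar\omega}(\widehat\Delta-\Delta)^2\left(1+\frac{|\widehat\Delta-\Delta|}{M}\right)\right],\qquad R^2=V_n+\frac{\pi^2M^2}{k^2}.
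$$

**Theorem 2.** *Under Assumption 1, for every working model and conditionally on completion,*

$$
\mathbb E\,\frac1{\mathcal I+2/M^2}\le V_n+\frac{\pi^2M^2}{k^2}. \tag{3}
$$

*Moreover, for every $K\ge1$,*

$$
\Pr\{|\tau-\Delta|\ge KR\text{ for some }\tau\in C_\alpha\}\le\frac{6+2\log(K/\alpha)}K. \tag{4}
$$

If $n(\widehat\Delta-\Delta)^2$ is uniformly integrable, then $V_n$ equals the mean squared error of $\widehat\Delta$ up to $o(1/n)$. With the tuning in Section 3.1, the last term in (3) is $o(1/I)$ and $n/I\to1$. The likelihood then has, on average, at least the first-order precision of an estimator that uses almost every cluster for both training and evaluation. That estimator need not be asymptotically linear or normal.

### 3.4 Agreement with Wald and credible intervals

Let $\varphi_0$ be the score with zero predictions, and put $b(O)=\varphi_0(O)-\mathbb E(\varphi_0\mid G,A)$. Both $P$ and the working model may now vary with $I$.

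**Assumption 2.** The quantities $J$, $e_j$ and $\omega_{\max}$ are fixed, while $\bar\omega$ and $\mathbb Eb^2$ are bounded away from zero. In addition, $n/I\to1$, $k/\sqrt I\to\infty$ and $k/(I-n)\to0$.

The condition on $b$ requires some outcome variation beyond that explained by baseline data and assignment. We consider two classes of working models.

**(A) Convergent models.** The fit is cross-fitted with a fixed number of folds, and $\mathbb E\{\varphi(O;D)-\varphi^*(O)\}^2\to0$. Here $D$ is an independent sample of size $n$, and $\varphi^*$ is the score of some nonrandom prediction rule. That rule may be wrong, and convergence may be arbitrarily slow.

**(B) Local models.** The baseline space is partitioned into cells whose probabilities are uniformly $O(1/I)$. The prediction in a cell depends only on training clusters in that cell. This includes arbitrary independent priors on cell-specific parameters, whose posteriors generally do not contract.

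**Theorem 3.** *Suppose Assumptions 1 and 2 hold, together with (A) or (B). Put $\sigma^2=n\mathbb E(\widehat\Delta-\Delta)^2$. Then the endpoints of $C_\alpha$ are*

$$
\widehat\Delta\pm z_{1-\alpha/2}\,\sigma/\sqrt n+o_p(n^{-1/2}).
$$

*For any continuous positive prior density on $[-1,1]$, the posterior based on $L$ differs from $N(\widehat\Delta,\sigma^2/n)$ by $o_p(1)$ in total variation.*

Under (A), $\sigma^2=\operatorname{Var}(\varphi^*-\Delta\omega)/\bar\omega^2+o(1)$. When the limit is the true conditional mean, this is the asymptotic variance of the estimator of Liu et al. (2026). In case (A), a conservative interval of the same limiting width could also be obtained from a small pilot sample and the methods in Section 1.1. In case (B), splitting can lose a constant factor.

## 4. Illustrative examples

Both examples take $J=3$, $e_2=1/2$, one participant per cluster-period, and $\omega=1$.

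**Variance calibration can fail.** Let a baseline label be uniform on $I^3$ cells. Use a Gaussian working likelihood with unit variance and independent $N(0,1)$ means for each cell, period and treatment. With probability tending to one, all labels are distinct. The posterior mean for cluster $i$ is then $Y_i/2$ under its observed treatment and zero under the other.

Let $\overline Y_z$ and $\hat e_z$ be the outcome mean and sample fraction in arm $z$. The estimator of Liu et al. (2026) for that arm equals $\overline Y_z-(1-\hat e_z)\overline Y_z/2$, so its contrast converges to $3\Delta/4$. Both components of the calibrated variance tend to zero, and coverage tends to zero whenever $\Delta\ne0$. This model lies outside their Donsker condition. It satisfies (B), so Theorems 1 and 2 apply, as does Theorem 3 under Assumption 2.

**Splitting can lose precision.** Let there be $I/2$ equally likely cells. Suppose the outcome is a fixed binary function of the cell, unaffected by treatment. Give the cell values independent uniform priors on $\{0,1\}$.

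The score is zero if its cell occurs in the training sample, and is an independent random sign otherwise. With $tI$ training clusters, its variance tends to $e^{-2t}$. This gives the following limits.

| Method | Variance multiplied by $I$ |
|---|---|
| Best single split | $\min_t e^{-2t}/(1-t)\approx0.736$ |
| Sequential fitting with inverse-variance weights | $(\int_0^1e^{2t}dt)^{-1}\approx0.313$ |
| Leave-one-cluster-out, and the bound (3) for the exact likelihood | $e^{-2}\approx0.135$ |

## 5. Discussion

Model robustness is usually used to prove consistency. The results above show that it also yields an exact likelihood, in which the working model affects only precision.

Theorems 1 and 2 use only independent, identically distributed units and property (1). They therefore apply to parallel-arm trials as well. They also cover complete randomization with equal numbers of clusters per sequence. In that case, group the clusters at random into blocks containing one cluster from each sequence, sum $\varphi$ and $\omega$ within blocks, and treat blocks as the units.

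There are several limitations. Full precision requires $k$ to be large relative to $M\sqrt I/\sigma$, and the reserve must be larger still. With a few dozen clusters the interval is valid but will typically be uninformative, so this construction does not yet give a practical method for small trials. It also requires repeated fitting and auxiliary randomization, although the effect of the randomization vanishes to first order under Theorem 3. The vertical-individual estimand is not covered when its weights involve unknown mean sizes. Finally, for a general non-contracting model we prove (3) and (4), but not a Gaussian limit.

## References

Antonelli, J., Papadogeorgou, G. and Dominici, F. (2022). Causal inference in high dimensions: a marriage between Bayesian modeling and good frequentist properties. *Biometrics* 78.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

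Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika* 76.

Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* 22.

Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

Fang, X. et al. (2026). Model-robust standardization in stepped wedge designs. As cited in Liu et al. (2026).

Geyer, C. J. and Møller, J. (1994). Simulation procedures and likelihood inference for spatial point processes. *Scand. J. Statist.* 21.

Lazar, N. A. (2003). Bayesian empirical likelihood. *Biometrika* 90.

Liu, R., Ohnishi, Y., Fang, X., Daniels, M. J. and Li, F. (2026). Calibrated Bayesian inference for overall and subgroup-specific causal effects in stepped-wedge cluster-randomized trials. arXiv:2610.20858.

Liu, R., Warren, J. L., Ohnishi, Y., Spiegelman, D., Hu, L. and Li, F. (2025). Calibrated Bayes analysis of cluster-randomized trials. arXiv:2511.20833.

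Midzuno, H. (1951). On the sampling system with probability proportionate to sum of sizes. *Ann. Inst. Statist. Math.* 3.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Neal, R. M. (1994). An improved acceptance procedure for the hybrid Monte Carlo algorithm. *J. Comput. Phys.* 111.

Qiu, H. (2025). Model-agnostic bounds for augmented inverse probability weighted estimators' Wald-confidence interval coverage in randomized controlled trials. arXiv:2512.18898.

Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28.

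Schennach, S. M. (2005). Bayesian exponentially tilted empirical likelihood. *Biometrika* 92.

Sert, G., Chakrabortty, A. and Bhattacharya, A. (2025). Bayesian semiparametric causal inference: targeted doubly robust estimation of treatment effects. arXiv:2511.15904.

Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.

Waudby-Smith, I., Wu, L., Ramdas, A., Karampatziakis, N. and Mineiro, P. (2024). Anytime-valid off-policy inference for contextual bandits. *ACM/IMS J. Data Sci.* 1.

Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. *Eval. Rev.* 42.

Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. *J. R. Stat. Soc. B* 87.

## Preliminaries: Insertion and deletion

Samples are multisets, and sums over them count multiplicity. Let $P_n$ be the law of the multiset of $n$ independent records. By exchangeability, for nonnegative measurable $F$,

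$$
\iint F(D,o)\,P_n(dD)P(do)=\int\frac1{n+1}\sum_{o\in B}F(B-o,o)\,P_{n+1}(dB). \tag{A1}
$$

By (1),

$$
\nu_\pm:=\int g_\pm(o;D)\,P(do)=\bar\omega(M\pm\Delta)
$$

does not depend on $D$. Define also

$$
\Gamma_\pm(B):=\frac1{n+1}\sum_{o\in B}g_\pm(o;B-o)=\omega_B\{M\pm\widehat\Delta(B)\}.
$$

Extend the reserve to an infinite independent sequence. Given the past, a $\pm$ search from $D$ returns a record with law $g_\pm(o;D)P(do)/\nu_\pm$. Its length is independent of that record and is geometric with success probability $\nu_\pm/(\tfrac32M\omega_{\max})$.

This probability does not depend on the past, and every move uses one search of each sign. The search lengths are therefore jointly independent of $S$ and the path $(D_0,B_1,D_1,\dots,D_k)$. Completion depends only on those lengths. Hence the law of $S$ and the path, conditional on completion, is their law with an infinite reserve. We work with the latter.

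Let $\mathsf I_\pm(D,dB)$ and $\mathsf K_\pm(B,dD)$ be the insertion and deletion kernels. An inserted record has $\omega>0$, so the subsequent deletion is well defined. Identity (A1) gives

$$
P_n(dD)\,\mathsf I_\pm(D,dB)=\frac{\Gamma_\pm(B)}{\nu_\pm}\,P_{n+1}(dB)\,\mathsf K_\pm(B,dD). \tag{A2}
$$

Throughout, $c=\theta'(\Delta)$. On $[-M/2,M/2]$ we have $2/M\le\theta'\le8/(3M)$. Direct calculation gives

$$
\frac{g_+}{\nu_+}-\frac{g_-}{\nu_-}=c\,\frac{\varphi-\Delta\omega}{\bar\omega}. \tag{A3}
$$

## Appendix 1. Proof of Theorem 1: Exactness

Let $Q_l$ be the law of the path given $S=l$. By (A2), the triple $(D_{l-1},B_l,D_l)=(D,B,D')$ has law

$$
\frac{\Gamma_+(B)}{\nu_+}P_{n+1}(dB)\,\mathsf K_+(B,dD)\,\mathsf K_-(B,dD')\quad\text{under }Q_{l-1},
$$

and

$$
\frac{\Gamma_-(B)}{\nu_-}P_{n+1}(dB)\,\mathsf K_+(B,dD)\,\mathsf K_-(B,dD')\quad\text{under }Q_l.
$$

Both laws are supported on $\{\omega_B>0\}$, where $\Gamma_+$ and $\Gamma_-$ are positive. Given the triple, the rest of the path has the same law in both cases. It consists of left moves from $D_{l-1}$ and independent right moves from $D_l$. Consequently,

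$$
\frac{dQ_l}{dQ_{l-1}}=\frac{\nu_+\Gamma_-(B_l)}{\nu_-\Gamma_+(B_l)}=\exp\{\theta(\Delta)-\theta(\widehat\Delta_l)\}. \tag{A4}
$$

Multiplying these ratios and applying Bayes' rule gives $\Pr(S=l\mid\text{path})=p_l(\Delta)$. This depends on the path only through $\widehat\Delta_1,\dots,\widehat\Delta_k$, which proves (a).

The family (2) has monotone likelihood ratio in $l$, so $U$ is continuous and nondecreasing. By the randomized probability integral transform, $U(\Delta)$ is uniform given the path. This proves (b).

Each reserve cluster read is accepted with conditional probability at least $\bar\omega/(3\omega_{\max})$, and completion requires $2k$ acceptances. The failure probability is thus at most

$$
\Pr[\mathrm{Binomial}\{I-n,\bar\omega/(3\omega_{\max})\}<2k].
$$

A binomial variable with mean $a$ is at most $a/2$ with probability at most $e^{-a/8}$. This proves (c). ∎

## Appendix 2. Proof of Theorem 2: Precision

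The argument is a Hellinger form of the Chapman–Robbins (1951) inequality. Write $p_l=p_l(\Delta)$, set $p_l=0$ outside $\{0,\dots,k\}$, and define

$$
H^2=\sum_{l\in\mathbb Z}(\sqrt{p_l}-\sqrt{p_{l-1}})^2,\qquad h^2=\mathbb EH^2.
$$

**Bounding $h$.** The path has marginal law $Q=\sum_l\rho_lQ_l$, and $p_l=\rho_l\,dQ_l/dQ$. By Appendix 1, the affinity $\int\sqrt{dQ_{l-1}dQ_l}$ equals

$$
a=\int\sqrt{\frac{\Gamma_+\Gamma_-}{\nu_+\nu_-}}\,dP_{n+1}
$$

for every $l$. The sine weights satisfy $\sum_{l=1}^k\sqrt{\rho_{l-1}\rho_l}=\cos\{\pi/(k+2)\}$. Hence

$$
h^2=2-2a\cos\frac\pi{k+2}\le\frac{\pi^2}{k^2}+2(1-a).
$$

Put $x=(M+\widehat\Delta)/(M+\Delta)$ and $y=(M-\widehat\Delta)/(M-\Delta)$, so that $x-y=c(\widehat\Delta-\Delta)$. Since $\int\Gamma_\pm\, dP_{n+1}=\nu_\pm$,

$$
2(1-a)=\mathbb E\left[\frac{\omega_B}{\bar\omega}(\sqrt x-\sqrt y)^2\right]\le\mathbb E\left[\frac{\omega_B}{\bar\omega}\frac{(x-y)^2}{4\sqrt{xy}}\right].
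$$

One of $x,y$ is at least one. Because $|\widehat\Delta|\le M/2$, the reciprocal of the other is at most $1+2|\widehat\Delta-\Delta|/M$. Thus $(xy)^{-1/2}\le1+|\widehat\Delta-\Delta|/M$, and $2(1-a)\le c^2V_n/4$. Using $c\ge2/M$, we obtain

$$
h\le cR/2. \tag{A5}
$$

**Proof of (3).** Let $\bar l$ and $v$ be the mean and variance of $(p_l)$, and put $f_l=l-\bar l-\frac12$. Then $\sum_lf_l(p_{l-1}-p_l)=1$. By Cauchy–Schwarz,

$$
1\le H^2\sum_lf_l^2(\sqrt{p_{l-1}}+\sqrt{p_l})^2\le2H^2\sum_lf_l^2(p_{l-1}+p_l)=H^2(4v+1).
$$

Since $\mathcal I=c^2v$ and $c^2/4\le2/M^2$, it follows that $(\mathcal I+2/M^2)^{-1}\le4H^2/c^2$. Take expectations and apply (A5).

**Proof of (4).** We may assume $KR\le2$, since otherwise the event is empty. Put $\delta=2KR/M$, $d=\lceil\log(K/\alpha)/\delta\rceil$ and $F(l)=\sum_{r\le l}p_r$.

If $\tau\le\Delta-KR$, then $p_l(\tau)\propto p_le^{-\delta'l}$ for some $\delta'\ge\delta$. Comparing positions $l\ge S$ with positions $l\le S-d$ gives

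$$
U(\tau)\,F(S-d)\le e^{-\delta d}\le\alpha/K.
$$

If such a $\tau$ lies in $C_\alpha$, then $F(S-d)\le2/K$.

We have $\Pr\{F(S)\le2/K\}\le2/K$. Shifting $S$ by one changes the joint law of $S$ and the path by at most $h$ in total variation. Therefore

$$
\Pr\{F(S-d)\le2/K\}\le\frac2K+dh\le\frac2K+\frac{2\log(K/\alpha)}{3K}+\frac2{3K},
$$

where we used $h\le4R/(3M)$, $R\le2/K$ and $M\ge4$. The case $\tau\ge\Delta+KR$ is symmetric. Adding the two bounds proves (4). ∎

## Appendix 3. Proof of Theorem 3: The Gaussian limit

We prove the conclusions under a general condition and then verify it for (A) and (B). Let $D\sim P_n$ and $O\sim P$ be independent. Let $D^+$ and $D^-$ result from a right and a left move from $D$.

**Condition G.** There are statistics $T(D)$, and numbers $\sigma$ bounded away from zero and infinity, such that

$$
\mathbb ET(D)^2=O(1),\qquad \mathbb E\big[\sqrt n\{\widehat\Delta(D+O)-\Delta\}-T(D)\big]^2\to0, \tag{G1}
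$$

$$
\mathbb E\big|\sqrt n\,\mathbb E\{T(D^\pm)-T(D)\mid D\}\mp c\sigma^2\big|\to0,\qquad \mathbb E\{T(D^\pm)-T(D)\}^2=O(1/n). \tag{G2}
$$

Write $T_0=T(D_S)$, so that $T_0=\sqrt n(\widehat\Delta-\Delta)+o_p(1)$. By Theorem 1(c), completion has probability tending to one.

**Local expansion.** Continue the right moves indefinitely. For $j\ge0$, put

$$
w_j=\exp\sum_{i=1}^j\{\theta(\Delta)-\theta(\widehat\Delta_{S+i})\}.
$$

By (A4), $\mathbb E\{w_jF(D_{S+j})\}=\int F\,dP_n$ for every nonnegative $F$. Fix $K$ and $\eta\in(0,1)$, and let $\zeta$ be the first $j$ with $w_j<\eta$. Then

$$
\mathbb E\{F(D_{S+j})\,\mathbb I(j<\zeta)\}\le\eta^{-1}\int F\,dP_n. \tag{A6}
$$

Split the increments of $T(D_{S+j})$, stopped at $\zeta$, into conditional means and martingale differences. By (A6) and (G2), the accumulated error in the conditional means over $K\sqrt n$ steps tends to zero in $L^1$. The martingale has variance $O(n^{-1/2})$. Doob's inequality gives

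$$
T(D_{S+j})=T_0+jc\sigma^2/\sqrt n+o_p(1),
$$

uniformly for $j\le\min(\zeta,K\sqrt n)$.

The inserted record has bounded density relative to $P$. Hence (A6), (G1) and Taylor's theorem give, uniformly in $j$,

$$
\mathbb E\Big[\big|\sqrt n\{\theta(\widehat\Delta_{S+j+1})-\theta(\Delta)\}-cT(D_{S+j})\big|\,\mathbb I(j<\zeta)\Big]=o(1).
$$

Summing, and writing $u=cj/\sqrt n$, we find

$$
\log w_j=-uT_0-u^2\sigma^2/2+o_p(1),
$$

uniformly for $j\le\min(\zeta,K\sqrt n)$. This range includes $j=\zeta$ when $\zeta\le K\sqrt n$. Since $T_0$ is tight, $\limsup_n\Pr(\zeta\le K\sqrt n)\to0$ as $\eta\to0$. The expansion therefore holds without stopping. Left moves give the same expansion for negative $j$.

The variable $S/k$ converges in law to the density $2\sin^2(\pi x)$ on $(0,1)$, and $\sqrt n/k\to0$. Thus $\rho_{S+j}/\rho_S\to1$ in probability, uniformly for $|j|\le K\sqrt n$. With $\tau_t=\Delta+t/\sqrt n$, we conclude that

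$$
\frac{p_{S+j}(\tau_t)}{p_S(\tau_t)}=\exp\{u(t-T_0)-u^2\sigma^2/2+o_p(1)\}, \tag{A7}
$$

uniformly for $|j|\le K\sqrt n$ and $|t|\le t_0$, for each fixed $t_0$.

**Distant positions.** These are controlled by exactness at neighboring distributions. Put $\tau'=\tau_{t_0+1}$ and

$$
dP'=(1+\varepsilon b)\,dP,\qquad \varepsilon=\frac{\bar\omega(t_0+1)}{\sqrt n\,\mathbb Eb^2}.
$$

The function $b$ is bounded and has mean zero given $(G,A)$. For large $n$, $P'$ is therefore a probability law with the same distribution of $(G,A)$ as $P$. Given $D$, the difference $\varphi-\varphi_0$ depends only on $(G,A)$, so $\int\varphi b\,dP=\mathbb Eb^2$. Hence (1) holds under $P'$ with $\Delta$ replaced by $\tau'$.

By Theorem 1, $U(\tau')$ is uniform under $P'$ given completion. The likelihood ratio of $P^I$ to $(P')^I$ has second moment

$$
\left\{\int(1+\varepsilon b)^{-1}dP\right\}^I=\{1+O(1/n)\}^I=O(1)
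$$

under $(P')^I$. Cauchy–Schwarz then shows that $\{1-U(\tau')\}^{-1}=O_p(1)$ under $P$.

For $|t|\le t_0$, we have $\theta(\tau')-\theta(\tau_t)\ge2/(M\sqrt n)$. Comparing distant positions with positions $l\le S$ gives

$$
\sum_{l>S+K\sqrt n}p_l(\tau_t)\le\frac{e^{-2K/M}}{1-U(\tau')}.
$$

The left tail is bounded in the same way, using $\tau_{-t_0-1}$.

**Conclusion under Condition G.** Sum (A7) as a Riemann sum, and then let $K\to\infty$. With $\phi$ and $\Phi$ the standard normal density and distribution function,

$$
\frac{\sqrt n}{c\sigma}L(\tau_t)=\phi\!\left(\frac{t-T_0}\sigma\right)+o_p(1),\qquad U(\tau_t)=\Phi\!\left(\frac{t-T_0}\sigma\right)+o_p(1),
$$

uniformly for bounded $t$. Monotonicity of $U$ gives the endpoints of $C_\alpha$.

The function $\log L$ is concave in $\theta(\tau)$, and $\theta'$ lies between positive constants. The local limit therefore implies that, with probability tending to one, $\sqrt nL(\tau_t)\le C_1e^{-C_2|t-T_0|}$ for all admissible $t$ and fixed $C_1,C_2>0$. This domination and the continuity and positivity of the prior give convergence in total variation.

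**Verification for (A).** Let $f=(\varphi^*-\Delta\omega)/\bar\omega$, $T(D)=n^{-1/2}\sum_{o\in D}f(o)$ and $\sigma^2=\mathbb Ef^2$. The function $f$ is bounded. Since $\mathbb E(fb)=\mathbb Eb^2/\bar\omega$, we have $\sigma^2\ge\mathbb Eb^2/\bar\omega^2$.

Given the fold labels and the other folds, the differences $\varphi-\varphi^*$ within one fold are independent and centered. The number of folds is fixed, so

$$
\mathbb E\Big[\sum_{o\in B}\{\varphi(o;B-o)-\varphi^*(o)\}\Big]^2=o(n).
$$

By Hoeffding's inequality, $|\omega_B-\bar\omega|\le n^{-1/4}$ outside an event whose probability decays faster than every power of $n$. Both $T$ and $\sqrt n(\widehat\Delta-\Delta)$ are bounded by a multiple of $\sqrt n$. Together these facts prove (G1).

For a right move, $\sqrt n$ times the conditional mean increment of $T$ is

$$
\frac{\int f(o)g_+(o;D)\,P(do)}{\nu_+}-\mathbb E\left[\frac{\sum_{o\in B}f(o)g_-(o;B-o)}{\sum_{o\in B}g_-(o;B-o)}\,\middle|\,D\right].
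$$

The second ratio is bounded, and the law of $B$ has bounded density relative to $P_{n+1}$. We may therefore replace $\varphi$ by $\varphi^*$ and apply the law of large numbers, with an error that vanishes in $L^1$. By (A3), the resulting value is $c\sigma^2$. Left moves are symmetric, and increments of $T$ are uniformly $O(n^{-1/2})$. This proves (G2).

**Verification for (B).** Put $f(o;D)=\{\varphi(o;D)-\Delta\omega(o)\}/\bar\omega$, and define

$$
X(D)=\sum_{o\in D}f(o;D-o),\qquad T(D)=\frac{X(D)}{\sqrt n},\qquad \Lambda(o;D)=X(D+o)-X(D).
$$

Let $N$ be the number of records of $D$ in the cell of $o$. By locality, $|\Lambda|\le C(1+N)$ for a constant $C$. Under independent sampling, every moment of $N$ is bounded uniformly in $n$.

Exchangeability and $\mathbb E\{f(O;D)\mid D\}=0$ give

$$
\sigma^2:=\frac{\mathbb EX(D+O)^2}{n+1}=\mathbb E\{\Lambda(O;D)f(O;D)\}=O(1).
$$

Also, $\mathbb E\{X(B)\sum_{o\in B}b(o)\}=(n+1)\mathbb Eb^2/\bar\omega$. Cauchy–Schwarz yields $\sigma^2\ge\mathbb Eb^2/\bar\omega^2$.

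When $\omega_B>0$, we have $\widehat\Delta(B)-\Delta=\bar\omega X(B)/\{(n+1)\omega_B\}$. The bound $\mathbb E\Lambda^2=O(1)$ and the Hoeffding argument above give (G1).

In a right move, the insertion changes $X$ by $\int\Lambda g_+\,dP/\nu_+$ on average. Given $B$, the deletion changes it on average by

$$
-\frac{(n+1)^{-1}\sum_{o\in B}\Lambda(o;B-o)\,g_-(o;B-o)}{\Gamma_-(B)}.
$$

Replacing one record affects at most two cells, with counts $N$ and $N'$, say. It changes the integral, the displayed numerator and $\Gamma_-$ by at most $C(1+N+N')^2/n$. By the Efron–Stein inequality, each of the three has variance $O(1/n)$ under independent sampling.

Furthermore, (A2) and $\Gamma_+/\Gamma_-\le3$ bound the second moments of the insertion and deletion increments by $C\,\mathbb E\Lambda^2$. This gives the second part of (G2). It also gives the uniform integrability needed to pass from convergence in probability to convergence in $L^1$. Since $B$ has bounded density relative to $P_{n+1}$, the conditional mean increment of $X$ is, up to $o(1)$ in $L^1$,

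$$
\mathbb E\{\Lambda\,(g_+/\nu_+-g_-/\nu_-)\}=c\,\mathbb E(\Lambda f)=c\sigma^2,
$$

by (A3). Left moves are symmetric, so (G2) holds.

In both cases $\mathbb ET(D)^2=\sigma^2+o(1)$. By (G1), the value of $\sigma^2$ used here differs from $n\mathbb E(\widehat\Delta-\Delta)^2$ by $o(1)$, which completes the proof. ∎
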